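# SEQUENTIAL LIMIT THEORY FOR POST-STRATIFIED ESTIMATORS: NESTED VERSUS REDRAWN STRATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error of a post-stratified Monte Carlo estimator over an entire simulation run, during which the strata change on a deterministic schedule. The output need only have finite variance.

If strata are only ever split, and the expected mass of the empty strata tends to zero, the centered estimator obeys a strong invariance principle. There may be infinitely many strata at every stage. When the limiting variance is positive, this gives asymptotically valid fixed-width stopping rules and confidence sequences for the unbiased version of the estimator, and in particular for stratified debiased multi-level Monte Carlo (MLMC).

If strata are redrawn, these conclusions can fail. For schedules in which each stratum expects at least $(\log n)^5$ observations and the stratum means converge in $L^2$, we identify the additional error as a Gaussian width. For such schedules of equal, shrinking subintervals of $[0,1)$ with a uniform input, the law of the iterated logarithm holds for all finite-variance outputs if and only if the number of different grids used by time $n$ is at most a power of $\log n$.

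## 1. Introduction

We wish to compute $\alpha=EX$, where $EX^2<\infty$. Each replication also produces a random element $W$ whose distribution $p(A)=P(W\in A)$ is known. Let $(W_j,X_j)$, $j\ge1$, be independent and identically distributed (iid) copies of $(W,X)$.

At sample size $n$, the strata are the cells of a deterministic countable measurable partition $\Pi_n$ of the range of $W$. We ignore strata of probability zero, and write $A_n(w)$ for the stratum containing $w$. Put
$$N_n(A)=\sum_{j\le n}I(W_j\in A),\qquad S_n(A)=\sum_{j\le n}X_jI(W_j\in A),\qquad \bar X_n(A)=\frac{S_n(A)}{N_n(A)\vee1}.$$
The post-stratified estimator and its unbiased version are
$$\mathcal P_n=\sum_{A\in\Pi_n}p(A)\bar X_n(A),\qquad \mathcal P_n''=\sum_{A\in\Pi_n}\frac{p(A)\bar X_n(A)}{1-(1-p(A))^n}.$$

For one fixed infinite partition, [Zheng and Glynn(2017)] proved a central limit theorem (CLT) for $\mathcal P_n$. Under further moment conditions they obtained confidence intervals at a fixed sample size. They showed that finite variance alone does not make the bias of $\mathcal P_n$ negligible, and they left the limit theory of $\mathcal P_n''$ open.

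In practice, a run is monitored until its error bar is small or its budget is spent, and finer strata become affordable as it proceeds. Error bars for such a run require a limit theorem for the whole trajectory; see [Glynn and Whitt(1992)] and [Waudby-Smith et al.(2024)].

To formulate one, let $\mathcal Q_n$ denote either estimator, and set $\mu(A)=E(X|W\in A)$ and $f_n(w)=\mu(A_n(w))$. Assume that $f_n$ has a limit $f_\infty$ in $L^2(p)$, and define
$$V_j=X_j-f_\infty(W_j),\qquad \sigma^2=EV_1^2,\qquad R_n=n(\mathcal Q_n-E\mathcal Q_n)-\sum_{j\le n}V_j .$$
With $\ell(t)=\log\log(16t)$, we ask whether
$$\sup_{n\ge m}\frac{|R_n|}{\sqrt{n\,\ell(n/m)}}\Rightarrow0\quad\text{as }m\to\infty,\tag{1}$$
where $\Rightarrow$ denotes weak convergence. For each $m$, this supremum dominates $\limsup_n|R_n|/\sqrt{n\log\log n}$. Thus (1) implies that $R_n=o(\sqrt{n\log\log n})$ almost surely (a.s.). It transfers both stopping-time results and the law of the iterated logarithm (LIL) from the iid sum to $\mathcal Q_n$.

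The answer depends on how the strata change. Call them *nested* if each $\Pi_{n+1}$ refines $\Pi_n$. In that case $f_\infty$ exists by martingale convergence. We prove (1) for all nested strata satisfying
$$n\,p(A_n(W))\to\infty\quad\text{in probability}.\tag{2}$$
Condition (2) says that the expected mass of the empty strata tends to zero. It is needed even for $\mathcal P_n$ to be consistent when $X\equiv1$.

For strata that need not be nested, but that each expect at least $(\log n)^5$ observations, we compute the size of $R_n$ and obtain a necessary and sufficient condition for (1). The familiar scheme of $\lceil n^a\rceil$ equal subintervals, $0<a<1$, does not always meet it. For a generic continuous integrand, its error is $o(n^{-1/2})$ in probability, yet it a.s. exceeds every multiple of $\sqrt{\log\log n/n}$ infinitely often. Its almost sure rate is then worse than that of crude Monte Carlo.

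The closest earlier results concern either one sample size at a time or consistency. [Portier and Segers(2019)] prove a CLT for a growing number of control variates, which covers $o(\sqrt n)$ equal strata. They also normalize by a vanishing variance, which we do not attempt. Since $\mathcal P_n$ is the integral of a partitioning regression estimate, the strong consistency results of [Györfi et al.(2002)], Chapter 23, and [Hansmann, Kohler and Walk(2019)] are also related. We know of no earlier invariance principle or LIL for post-stratification with infinitely many or changing strata.

Our dichotomy resembles one for Riemann sums, which converge almost everywhere along nested grids ([Jessen(1934)]) but not in general ([Rudin(1964)]). The use of Gaussian processes to detect such failures goes back to [Bourgain(1988)].

Section 2 proves a maximal inequality for nested strata, and Section 3 deduces (1). Section 4 treats redrawn strata. Section 5 constructs sequential confidence intervals, and Section 6 applies them to debiased MLMC. The inequalities of Bernstein, Chernoff, Dudley, Efron–Stein, Sudakov and Sudakov–Fernique are used in their standard forms; see [Boucheron, Lugosi and Massart(2013)].

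## 2. A Maximal Inequality for Nested Strata

In this section, $C$ denotes an absolute constant that may change from line to line.

**THEOREM 1.** *If the strata are nested and $EX^2<\infty$, then for every integer $r\ge4$,*
$$E\max_{r\le n<2r}R_n^2\le Cr\,\delta_r,\qquad \delta_r\triangleq\|f_\infty-f_r\|_2^2+E\frac{X^2}{(1+r\,p(A_{2r}(W)))^{1/4}}.$$

Note that $\delta_r\le2EX^2$, and that $\delta_r\to0$ under (2).

Deleting one observation affects only the strata that contain it, and these form a decreasing chain. Our first lemma reduces Theorem 1 to a calculation along that chain.

For a real sequence $x$ indexed by a finite interval of integers, put
$$\|x\|_{(q)}=\|x\|_\infty+\max_{n_0<\dots<n_k}\Big(\sum_i|x_{n_i}-x_{n_{i-1}}|^q\Big)^{1/q}.$$
The second term is the $q$-variation of $x$. These norms satisfy
$$\|xy\|_{(q)}\le\|x\|_{(q)}\|y\|_{(q)},\qquad \|x\|_{(3)}\le\|x\|_{(1)},\qquad \|x\|_{(3)}^2\le6\|x\|_\infty\|x\|_{(1)}.\tag{3}$$
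The indicator of an interval has norm at most 3.

**LEMMA 1.** *Let $F=(F_n)$ be an integrable finite sequence determined by independent random elements $\xi_1,\dots,\xi_h$. For each $j$, let $F^{-j}$ be a sequence determined by those other than $\xi_j$. Then*
$$E\|F-EF\|_\infty^2\le C\sum_jE\|F-F^{-j}\|_{(3)}^2 .$$

*Proof.* We first show that, for deterministic sequences $x^j$ and independent variables $\theta_j$ of mean 0 and variance 1,
$$E\Big\|\sum_j\theta_jx^j\Big\|_\infty^2\le C\sum_j\|x^j\|_{(3)}^2.\tag{4}$$
(Related bounds appear in [Pisier and Xu(1987)].) By symmetrization, we may take the $\theta_j$ to be random signs. Discard zero sequences and normalize so that $\sum_j\|x^j\|_{(3)}^2=1$.

Let $c_j(n)\in[0,1]$ be the cube of the 3-variation of $x^j/\|x^j\|_{(3)}$ up to index $n$, and put $c=\sum_j\|x^j\|_{(3)}^2c_j$. For $n'<n$, Jensen's inequality gives
$$\sum_j(x^j_n-x^j_{n'})^2\le\sum_j\|x^j\|_{(3)}^2\,(c_j(n)-c_j(n'))^{2/3}\le(c(n)-c(n'))^{2/3}.$$
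The index set is therefore covered by at most $1+u^{-3}$ sets of diameter $u$ in the canonical metric. Dudley's bound, in its second moment form, gives (4).

Next we use the main inequality of [Ivanisvili, van Handel and Volberg(2020)]. For any map $\phi$ from $\{-1,1\}^h$ into a normed space, and $\epsilon$ uniform on the cube, it gives
$$E\|\phi(\epsilon)-E\phi(\epsilon)\|^2\le\frac{\pi^2}4\sup_\theta E\Big\|\sum_j\theta_jD_j\phi(\epsilon)\Big\|^2 .\tag{5}$$
Here $2D_j\phi(\epsilon)$ is $\phi(\epsilon)$ minus its value with $\epsilon_j$ flipped. The supremum is over iid $\theta_j$ of mean 0 and variance 1, independent of $\epsilon$.

Take independent copies $(\xi_j^{+1})$ and $(\xi_j^{-1})$ of the sample, and let $\phi(\epsilon)=F(\xi_1^{\epsilon_1},\dots,\xi_h^{\epsilon_h})$. Then $\phi(\epsilon)$ and $\phi(-\epsilon)$ are independent copies of $F$. Applying (5) and (4) conditionally on both samples,
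$$E\|F-EF\|_\infty^2\le E\|\phi(\epsilon)-\phi(-\epsilon)\|_\infty^2\le C\sum_jE\|D_j\phi(\epsilon)\|_{(3)}^2 .$$
Finally, $2D_j\phi(\epsilon)$ is the difference of two sequences, each distributed as $F-F^{-j}$. □

Now fix $r$, and let $n$ range over $[r,2r)$. Give a stratum $A$ *class* $0$ if $rp(A)<2$, and class $l\ge1$ if $2^l\le rp(A)<2^{l+1}$. Let $\kappa_n(A)$ equal $1$ for $\mathcal P_n$ and $1/(1-(1-p(A))^n)$ for $\mathcal P_n''$. Define
$$F_n^l=\sum_{A\in\Pi_n\text{ of class }l}\Big[\kappa_n(A)\,np(A)\bar X_n(A)-I(l\ge1)\big(S_n(A)-N_n(A)\mu(A)\big)\Big].$$
With $\chi_n(w)=I(rp(A_n(w))\ge2)$, we have
$$R_n=L_n+\sum_{l\ge0}(F^l_n-EF_n^l),\qquad L_n\triangleq\sum_{j\le n}\Big[(f_\infty-f_n)(W_j)\chi_n(W_j)-V_j(1-\chi_n(W_j))\Big],\tag{6}$$
and $EL_n=0$. A superscript $-j$ will mean that observation $j$ is deleted from all sums and counts, with the factors $n$ and $\kappa_n$ unchanged. Put
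$$e_l=E\big(X^2;\ rp(A_{2r}(W))<2^{l+1}\big).$$

**LEMMA 2.** *For nested strata, $l\ge0$ and $j<2r$,*
$$E\|F^l-F^{l,-j}\|_{(3)}^2\le C2^{-l/2}e_l .$$

*Proof.* Condition on $(W_j,X_j)=(w,x)$, and put $\lambda=2^l$. The indices $n$ for which $A_n=A_n(w)$ has class $l$ form an interval, which we may assume nonempty. Norms below are taken over this interval. Let $B$ and $B'$ be the largest and smallest of these strata, and put $s^2=E(X^2|W\in B)$.

Write $N_n,S_n,\bar X_n$ for the statistics of $A_n$ with observation $j$ deleted. Put $\mu_n=\mu(A_n)$, $\kappa_n=\kappa_n(A_n)$ and $\omega_n=\kappa_nnp(A_n)/(N_n+1)$. The difference $F_n^l-F_n^{l,-j}$ equals
$$d_n\triangleq\omega_n(x-\bar X_n)-I(l\ge1)(x-\mu_n)\tag{7}$$
when $n$ lies in the interval and $n\ge j$, and it vanishes otherwise. By (3), it is enough to bound $d$.

*Deterministic factors.* Since $n$ and $p(A_n)$ are monotone, $\|np(A_n)\|_{(1)}\le C\lambda$.

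Suppose $l\ge1$. Changing $n$ and $p(A_n)$ one at a time shows that $\|(1-p(A_n))^n\|_{(1)}\le5\lambda e^{-\lambda}$. Since $(1-p(A_n))^n\le e^{-2}$, it follows that $\|\kappa_n-1\|_{(1)}\le C/\lambda$. Moreover, $\|E(X;W\in A_n)\|_{(1)}\le2sp(B)$ and $\|1/p(A_n)\|_{(1)}\le4/p(B)$, so $\|\mu_n\|_{(1)}\le8s$.

Suppose $l=0$ and the estimator is $\mathcal P_n''$. Put $u_n=-\log(1-p(A_n))\le4/r$. Then $\kappa_nnp(A_n)=\psi(nu_n)\,p(A_n)/u_n$, where $\psi(t)=t/(1-e^{-t})$ is Lipschitz and $p(A_n)/u_n\in(0,1]$ is monotone.

In all cases, therefore, $\|\kappa_nnp(A_n)\|_{(1)}\le C\lambda$.

*Total variation of $d$.* Let $K$ be the number of $i<2r$, $i\ne j$, with $W_i\in B$, and let $T$ be the sum of the corresponding $|X_i|$. Set $D=1$ if $l=0$. Otherwise, set
$$D=1+\#\{i\le r:\ i\ne j,\ W_i\in B'\}.$$
Then $N_n+1\ge D$ and $N_n\vee1\ge D/2$. Each observation is counted in $N_n$ for an interval of values of $n$, so $\|N_n\|_{(1)}\le3K$ and $\|S_n\|_{(1)}\le3T$.

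Put $\Theta=(\lambda+K)(1/\lambda+1/D)\ge1$. The sequences $1/(N_n+1)$ and $1/(N_n\vee1)$ have $(1)$-norm at most $2/D+8K/D^2\le C\Theta^2/\lambda$. Hence
$$\|d\|_{(1)}\le C\Theta^4(|x|+s+T/\lambda).\tag{8}$$

The binomial variable $K$ has mean at most $4\lambda$. For $l\ge1$, the binomial variable $D-1$ has mean at least $\lambda/2$, even after one more observation $i$ is deleted. A binomial variable $Y$ satisfies $E(1+Y)^{-q}\le q!/(EY)^q$ for integers $q\ge1$. Thus $\Theta$ and $\Theta^{-i}$ have eighteenth moments at most $C$.

The event $H=\{D<\lambda/4\}$ is contained in $H^{-i}$, which has probability at most $e^{-\lambda/16}$. Also $\Theta\le2\Theta^{-i}$ and
$$T^2\le\lambda\Theta\sum_{i\ne j}X_i^2I(W_i\in B).$$
Insert these bounds in the square of (8). The $i$-th summand is independent of $(\Theta^{-i},H^{-i})$, and the sum has mean at most $4\lambda s^2$. The Cauchy–Schwarz inequality then gives
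$$E\|d\|_{(1)}^2\le C(x^2+s^2),\qquad E(\|d\|_{(1)}^2;H)\le Ce^{-\lambda/32}(x^2+s^2).\tag{9}$$

*Maximum of $d$.* Let $l\ge1$, and write $d_n=(\omega_n-1)(x-\mu_n)-\omega_n(\bar X_n-\mu_n)$. Outside $H$, we have $\omega_n\le C$ and
$$|\omega_n-1|\le\frac C\lambda\big(1+|N_n-EN_n|\big),\qquad |\bar X_n-\mu_n|\le\frac C\lambda\big(s+|S_n-N_n\mu_n|\big).$$
Both $N_n-EN_n$ and $S_n-N_n\mu_n$ are sums of independent centered sequences. Their $i$-th summands have $(1)$-norms at most $C(I(W_i\in B)+p(B))$ and $C(|X_i|+s)I(W_i\in B)$, respectively. By Lemma 1, their squared maxima have means at most $C\lambda$ and $C\lambda s^2$. Together with (9), this yields
$$E\|d\|_\infty^2\le C(x^2+s^2)/\lambda.$$
For $l=0$, this bound is already contained in (9).

By (3) and the Cauchy–Schwarz inequality, $E\|d\|_{(3)}^2\le C\lambda^{-1/2}(x^2+s^2)$. It remains to integrate over $(w,x)$. By nesting, every point of $B$ gives rise to the same $B$. The possible sets $B$ are therefore disjoint, and they lie in $\{w:rp(A_{2r}(w))<2^{l+1}\}$. So $x^2$ and $s^2$ each integrate to at most $e_l$. □

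*Proof of Theorem 1.* The inequality of [Lépingle(1976)] states that the 3-variation of a martingale $(M_n)$ has second moment at most $C\sup_nEM_n^2$. Apply it to $(f_n-f_r)(W)$. The sequence $\chi_n(W)$ is monotone, and $E(V_1^2;rp(A_{2r}(W_1))<2)\le e_0$. Therefore
$$E\|L-L^{-j}\|_{(3)}^2\le C(\|f_\infty-f_r\|_2^2+e_0).\tag{10}$$
Now apply Lemma 1 to each term of (6), using (10) and Lemma 2. Minkowski's inequality completes the proof, because
$$\Big(\sum_l2^{-l/4}\sqrt{e_l}\Big)^2\le C\sum_l2^{-l/4}e_l\le C\delta_r .\qquad\square$$

## 3. The Invariance Principle for Nested Strata

From here on, $C$ may depend on the distribution of $(W,X)$. For a function $Y$ of $(W,X)$, we write $R_n[Y]$, $\delta_r[Y]$, and so on, for the quantities computed with $Y$ in place of $X$.

**THEOREM 2.** *If the strata are nested, (2) holds and $EX^2<\infty$, then (1) holds for both $\mathcal P_n$ and $\mathcal P_n''$.*

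The proof needs an exponential bound in addition to Theorem 1.

**LEMMA 3.** *Let $Z$ be an integrable function of independent random elements $\xi_1,\dots,\xi_h$. Suppose that $|Z-Z^{-j}|\le\Delta_j\le b$, where $Z^{-j}$ does not depend on $\xi_j$ and $b$ is a constant. Put $U_j=E(\Delta_j^2|\xi_i:i\ne j)$. If $v>0$ and $v\ge\sum_jEU_j$, then for $t>0$,*
$$P(Z>EZ+t)\le\exp\Big(-\frac{t^2}{4v+4bt}\Big)+\frac{h^2}{v^2}\max_j\mathrm{Var}\,U_j .$$

*Proof.* Let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$. The $j$-th increment of the Doob martingale of $Z$ is
$$E(Z-Z^{-j}|\mathcal F_j)-E(Z-Z^{-j}|\mathcal F_{j-1}).\tag{11}$$
It is bounded by $2b$, and its conditional variance is at most $E(U_j|\mathcal F_{j-1})$. By Chebyshev's inequality, the sum of these variances exceeds $2v$ with probability at most the second term above. The inequality of [Freedman(1975)] bounds by the first term the probability that $Z>EZ+t$ while this sum is at most $2v$. □

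*Proof of Theorem 2.* Divide $[m,\infty)$ into blocks $[r,2r)$, where $r=r_k=2^{k-2}m$ and $k\ge2$. On block $k$, the weight $\ell(n/m)$ is within constant factors of $\log k$. Theorem 1 handles any fixed number of blocks. It therefore suffices to show that, for each $\varepsilon>0$,
$$\lim_{k_0\to\infty}\limsup_{m\to\infty}P\Big(\max_{r\le n<2r}|R_n|>10\varepsilon\sqrt{r\log k}\ \text{ for some }k\ge k_0\Big)=0.\tag{12}$$
On block $k$, put $M=M_k=\sqrt r/k^{15}$. Write $X=X'+X''+X'''$, where the three terms are the restrictions of $X$ to
$$\{|X|\le M\},\qquad\{M<|X|\le\sqrt r\},\qquad\{|X|>\sqrt r\}.$$
The remainder $R_n$ is linear in $X$, and $\min_kM_k\to\infty$ as $m\to\infty$.

*The large values.* The probability that $|X_j|>\sqrt{r_k}$ for some $k$ and some $j<2r_k$ is at most $4E(X^2;X^2>m)$, which tends to zero. Outside this event $\mathcal Q_n[X''']=0$, and the maximum of $|R_n[X''']|$ over block $k$ is bounded by a variable of mean at most $4rE|X'''|$. Since
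$$\sum_k\sqrt{r_k}\,E(|X|;|X|>\sqrt{r_k})\le4E(X^2;X^2>m)\to0,$$
these maxima are all below $\varepsilon\sqrt r$ with probability tending to one.

*The intermediate values.* By Theorem 1,
$$\sum_kP\Big(\max_{r\le n<2r}|R_n[X'']|>\varepsilon\sqrt{r\log k}\Big)\le\frac C{\varepsilon^2}E\Big[X^2\sum_k\frac{I(M_k<|X|\le\sqrt{r_k})}{\log k}\Big].$$
If $k_1$ is the first index contributing to the inner sum, every other such index satisfies $2^{k-k_1}<k^{30}$. There are $O(\log k_1)$ of them, so the inner sum is bounded. It vanishes unless $|X|>\min_kM_k$. The right side therefore tends to zero.

*The small values.* Apply (6) to $X'$. By Lemmas 1 and 2, the classes with $2^l>k^4$ contribute a maximum whose second moment is at most $Cr/k^2$. That maximum exceeds $\varepsilon\sqrt r$ with probability at most $C/(\varepsilon k)^2$.

Let $F=\sum_{2^l\le k^4}F^l$. We apply Lemma 3 to $Z=\|L+F-EF\|_\infty$, with
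$$\Delta_j^2=2\|L-L^{-j}\|_\infty^2+2\|F-F^{-j}\|_\infty^2 .$$
Since $\delta_r[X']\le2\delta_r[X]+4E(X^2;|X|>M)$, we have $\delta_r[X']\to0$ as $m\to\infty$, uniformly in $k$. By Lemmas 1 and 2 and (10), for large $m$ we have $EZ\le\varepsilon\sqrt r$ and may take $v=\varepsilon^2r$.

Put $\Lambda=2k^4$. Every stratum involved in $F$ has $rp(A)<\Lambda$, and $\kappa_n(A)np(A)\le1+np(A)$. So (7) allows us to take $b=C\Lambda M$.

To bound $\mathrm{Var}\,U_j$, let $B$ range over the maximal strata involved in $F$, which are disjoint. Then $U_j$ equals a constant plus $2\sum_BU(B)$, where
$$U(B)=E\big(\|F-F^{-j}\|_\infty^2I(W_j\in B)\,\big|\,(W_i,X_i):i\ne j\big).$$
The variable $U(B)$ depends only on the indices and values of the other observations that fall in $B$. Put $e(B)=E(X^2;W\in B)$. In (7), we have $\bar X_n^2\le\sum_{i\neq j}X_i^2I(W_i\in B)$, and $\mu_n^2\le re(B)$ when $l\ge1$. Consequently
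$$U(B)\le\frac{C\Lambda^3M^2}r,\qquad U(B)\le C\Lambda^3\Big(e(B)+\frac1r\sum_{i<2r}X_i^2I(W_i\in B)\Big).$$
Both bounds remain true after an observation $i$ is deleted, and that deletion changes only the term with $W_i\in B$. Multiplying the two bounds and using the Efron–Stein inequality, we find
$$\mathrm{Var}\,U_j\le\sum_{i\ne j}E(U_j-U_j^{-i})^2\le C\Lambda^6M^2\sum_B\Big(p(B)+\frac1r\Big)e(B)\le\frac{C\Lambda^7M^2}r\le\frac C{k^2}.$$

Take $t=5\varepsilon\sqrt{r\log k}$. For all large $k$, independently of $m$, we have $bt\le v$. Lemma 3 then gives
$$P\big(Z>6\varepsilon\sqrt{r\log k}\big)\le k^{-3}+C\varepsilon^{-4}k^{-2}.$$
Summing over $k\ge k_0$ and collecting the contributions proves (12). □

## 4. Redrawn Strata

We now drop nesting. When the strata are well filled, $R_n$ is close to $\sum_{j\le n}(f_\infty-f_n)(W_j)$. Each such sum is small, but a run examines many of them, and they can be far from perfectly correlated.

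Let $I_k$ be the set of integers in $[2^k,2^{k+1})$. Let $(G_n)$ be a centered Gaussian sequence with $E(G_n-G_{n'})^2=\|f_n-f_{n'}\|_2^2$. Define the Gaussian width
$$w_k=E\max_{n\in I_k}G_n ,$$
and put $M_k^\pm=\max_{n\in I_k}(\pm R_n/\sqrt n)$.

**THEOREM 3.** *Suppose that $EX^2<\infty$, that $f_n\to f_\infty$ in $L^2(p)$, and that $np(A)\ge(\log n)^5$ for all $A\in\Pi_n$ and all large $n$. Then, for both estimators and both signs,*
$$\sup_{k\ge k_0}\frac{|M_k^\pm-w_k|}{\sqrt{\log(2+k-k_0)}}\Rightarrow0\quad\text{as }k_0\to\infty.\tag{13}$$
*In particular, (1) holds if and only if $w_k\to0$, and*
$$\limsup_{n\to\infty}\frac{|R_n|}{\sqrt{n\log\log n}}=\limsup_{k\to\infty}\frac{w_k}{\sqrt{\log k}}\quad a.s.\tag{14}$$

We use two published results. Let $\mathbb B$ be standard Brownian motion. Theorem 2 of [Robbins and Siegmund(1970)] implies that, for iid centered $Y_j$ of variance at most 1 and $K\ge2$,
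$$\limsup_{m\to\infty}P\Big(\sup_{n\ge m}\frac{|Y_1+\dots+Y_n|}{\sqrt{n\ell(n/m)}}\ge K\Big)\le2P\Big(\sup_{t\ge1}\frac{\mathbb B(t)}{\sqrt{t\ell(t)}}\ge K\Big).\tag{15}$$
The right side tends to zero as $K\to\infty$.

Next, let $Z$ be the largest coordinate of a sum of independent centered random vectors whose coordinates are bounded by $b$. If each coordinate of the sum has variance at most $\eta^2$, then [Klein and Rio(2005)] give
$$P(|Z-EZ|>t)\le2\exp\Big(-\frac{t^2}{2\eta^2+4bEZ+3bt}\Big).\tag{16}$$

*Proof.* The quantities $|E\mathcal P_n-\alpha|$ and $E|\mathcal P_n''-\mathcal P_n|$ are $O(e^{-(\log n)^5})$. So it suffices to consider $\mathcal P_n$, centered at $\alpha$. Throughout, $n\in I_k$ and $r=2^k$.

*Linearization.* Let $\Omega_n$ be the event that $|N_n(A)-np(A)|\le k^{-3/2}np(A)$ for all $A\in\Pi_n$. By Chernoff's bound, $P(\Omega_n^c)\le2ne^{-k^2/C}$, which is summable in $n$. On $\Omega_n$,
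$$n(\mathcal P_n-\alpha)=\sum_{j\le n}(X_j-f_n(W_j))+\beta_n,\qquad \beta_n=\sum_{A\in\Pi_n}\Big(\frac{np(A)}{N_n(A)}-1\Big)\big(S_n(A)-N_n(A)\mu(A)\big).$$

Let $X'=XI(|X|\le\sqrt r)$, and condition on the strata of the first $n$ observations. On $\Omega_n$, the variable $\beta_n[X']$ is a sum of independent centered terms bounded by $Ck^{-3/2}\sqrt r$, with total variance at most $Ck^{-3}r$. Bernstein's inequality gives
$$P\big(\Omega_n,\ |\beta_n[X']|>k^{-1/4}\sqrt r\big)\le2e^{-k^{5/4}/C},$$
which is also summable in $n$.

Almost surely, for large $k$ no $j<2r$ has $|X_j|>\sqrt r$. In that case $|\beta_n[X-X']|\le nE|X-X'|=o(\sqrt r)$ on $\Omega_n$. Therefore
$$R_n=\sum_{j\le n}(f_\infty-f_n)(W_j)+o(\sqrt n)\quad a.s.\tag{17}$$

Fix $0<\eta<1/4$. Choose $n_0$ so large that $f_{n_0}$ is bounded and $\|f_{n_0}-f_n\|_2\le\eta$ for $n_0\le n\le\infty$. Put $h_n=f_{n_0}-f_n$ and
$$\xi_{j,n}=n^{-1/2}h_n(W_j)I(j\le n),\qquad Z_k=\max_{n\in I_k}\sum_{j<2r}\xi_{j,n}.$$
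The $\xi_{j,n}$ are centered. Since $\mu(A)^2\le EX^2/p(A)$, they are bounded by $b=Ck^{-5/2}$ for large $k$.

*The mean of $Z_k$.* Let $\zeta_j$ be independent centered Gaussian vectors with the same covariances as $\xi_j=(\xi_{j,n}:n\in I_k)$, and put $Y=\sum_j\zeta_j$. We use Lindeberg's method with a smoothed maximum, as in [Chatterjee(2005)] and [Chernozhukov, Chetverikov and Kato(2013)].

Put $\gamma=k^{7/6}$ and $\Psi(x)=\gamma^{-1}\log\sum_ne^{\gamma x_n}$. Then $0\le\Psi(x)-\max_nx_n\le k/\gamma$. Let $\pi_n(x)$ be the probabilities proportional to $e^{\gamma x_n}$. The third derivative of $t\mapsto\Psi(x+ty)$ is $\gamma^2$ times the third central moment of $y$ under $\pi(x+ty)$. On $[0,1]$ its modulus is thus at most
$$8\gamma^2e^{2\gamma\|y\|_\infty}\sum_n\pi_n(x)|y_n|^3 .$$

For $y=\xi_j$, we have $\gamma b\to0$ and $E|\xi_{j,n}|^3\le b/r$. For $y=\zeta_j$, each coordinate has variance at most $1/r$. Hence $E\zeta_{j,n}^6\le15r^{-3}$, and for large $k$,
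$$Ee^{4\gamma\|\zeta_j\|_\infty}\le\big(Ee^{\sqrt r\|\zeta_j\|_\infty}\big)^{4\gamma/\sqrt r}\le(4r)^{4\gamma/\sqrt r}\le2 .$$
Replace the $\xi_j$ by the $\zeta_j$ one at a time. The Taylor terms up to order two cancel in expectation, so
$$|EZ_k-E\max_nY_n|\le k/\gamma+C\gamma^2(b+r^{-1/2})=O(k^{-1/6}).$$

For $n'\le n$, we have $EY_nY_{n'}=\sqrt{n'/n}\,Eh_n(W)h_{n'}(W)$. Thus $E(Y_n-Y_{n'})^2$ and $E(G_n-G_{n'})^2$ differ by at most $2\eta^2(n-n')/r$. Add an independent copy of $\sqrt2\eta\,\mathbb B((n-r)/r)$ to either sequence and apply the Sudakov–Fernique inequality. This gives $|E\max_nY_n-w_k|\le2\eta$. So $|EZ_k-w_k|\le3\eta$ for large $k$.

*Concentration.* Since $w_k\le\eta\sqrt{2\log r}$, we have $bEZ_k\to0$. For large $k_0$, (16) therefore yields
$$\sum_{k\ge k_0}P\Big(|Z_k-EZ_k|>\sqrt{\eta\log(2+k-k_0)}\Big)\le2\sum_{i\ge2}i^{-1/(3\eta)}.$$
The right side tends to zero with $\eta$.

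By (17), $|M_k^+-Z_k|$ is at most
$$\max_{n\in I_k}n^{-1/2}\Big|\sum_{j\le n}(f_\infty-f_{n_0})(W_j)\Big|+o(1)\quad a.s.$$
Apply (15) with $Y_j=(f_\infty-f_{n_0})(W_j)/\eta$ and $K=\eta^{-1/2}$, and let $\eta\to0$. This proves (13) for $M_k^+$. Replacing $X$ by $-X$ proves it for $M_k^-$.

It follows from (13) that $w_k\to0$ implies (1). It also follows that $M_k^\pm-w_k\Rightarrow0$, which gives the converse, and that $M_k^\pm-w_k=o(\sqrt{\log k})$ a.s., which gives (14). □

For equal strata, the criterion becomes a count of grids.

**THEOREM 4.** *Let $W$ be uniform on $[0,1)$. Let $\Pi_n$ consist of $q_n$ equal intervals, where $q_n\to\infty$ and $q_n\le n/(\log n)^5$ for large $n$. Let $\nu(n)$ be the number of different values among $q_1,\dots,q_n$.*

*(a) If $\log\nu(n)=O(\log\log n)$, then for every $X$ with $EX^2<\infty$,*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,|\mathcal P_n-\alpha|=\sigma\quad a.s.,\qquad\text{where }\sigma^2=E\,\mathrm{Var}(X|W).$$

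*(b) Otherwise, this upper limit is a.s. infinite for $X=g(W)$, for every $g$ in a dense $G_\delta$ subset of $C[0,1]$. For these $X$, nevertheless, $\sqrt n(\mathcal P_n-\alpha)\Rightarrow0$.*

*(c) For every $X$ with $EX^2<\infty$, we have $\mathcal P_n-\alpha=o(\sqrt{\log n/n})$ a.s. If $q_n=\lceil n^a\rceil$ with $0<a<1$, this is sharp: for each positive sequence $\varepsilon_n\to0$, there is a continuous $g$ such that, for $X=g(W)$,*
$$\limsup_{n\to\infty}\frac{|\mathcal P_n-\alpha|}{\varepsilon_n\sqrt{\log n/n}}=\infty\quad a.s.$$

*Proof.* Here $f_\infty(W)=E(X|W)$ and Theorem 3 applies. The bound for a maximum of finitely many Gaussian variables gives
$$w_k\le\sqrt{2\log\nu(2^{k+1})}\,\max_{n\in I_k}\|f_n-f_\infty\|_2 .$$
This is $o(\sqrt{\log k})$ in case (a), and it is always $o(\sqrt k)$. With the LIL for the $V_j$, we obtain (a) and the first claim of (c).

For the lower bounds, let $K_k$ be the largest number of different values $q_n$, $n\in I_k$, that lie in one interval $[2^l,2^{l+1})$. Fix such an $l$, which is at least 2 for large $k$. Put $u=2^{l-2}$ and $g(x)=\cos(2\pi ux)$.

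Let $E_q$ denote averaging over the $q$ equal intervals, and write $\operatorname{sinc}t=(\sin t)/t$. For integers $v$ and $v'$, summing over the intervals shows that the $v'$-th Fourier coefficient of $E_qe^{2\pi ivx}$ has modulus
$$|\operatorname{sinc}(\pi v/q)\operatorname{sinc}(\pi v'/q)|\;I(q\text{ divides }v-v').$$
Let $2^l\le q<q'<2^{l+1}$. At frequency $q-u$, the coefficient of $E_{q'}g$ is zero. That of $E_qg$ has modulus at least $\frac12\operatorname{sinc}(\pi/4)\operatorname{sinc}(7\pi/8)>1/20$. So $\|E_qg-E_{q'}g\|_2>1/20$. Sudakov's inequality gives $w_k[g(W)]\ge c\sqrt{\log K_k}$, with $c>0$ absolute.

The map $g\mapsto w_k[g(W)]$ is a continuous seminorm on $C[0,1]$, and we have shown that its norm is at least $c\sqrt{\log K_k}$. Now
$$\nu(2^k)\le C+(k+1)^2\max_{i\le k}K_i .$$
In case (b), therefore, $\log K_k/\log k$ is unbounded. By the Banach–Steinhaus theorem, $w_k[g(W)]/\sqrt{\log k}$ is unbounded for all $g$ in a dense $G_\delta$ set. Since $V_j=0$, (14) gives the first claim of (b). The second follows from (17) and Chebyshev's inequality.

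If $q_n=\lceil n^a\rceil$, then $\log K_k$ is of order $k$. Apply the same argument with $\sqrt{\log k}$ replaced by
$$\max\Big(\sqrt{\log k},\ \sqrt k\max_{n\in I_k}\varepsilon_n\Big)=o(\sqrt k),$$
and use $M_k^+=w_k+o(\sqrt{\log k})$ a.s. □

## 5. Sequential Confidence Intervals

We use the variance estimator of [Zheng and Glynn(2017)],
$$s_n^2=\sum_{A\in\Pi_n}p(A)s^2(A,n)I(N_n(A)\ge2),$$
where $s^2(A,n)$ is the sample variance within $A$. They proved weak consistency for fixed strata under a fourth moment condition. For sequential use we need the following strengthening.

**PROPOSITION 1.** *Under the hypotheses of Theorem 2 or Theorem 3, $s_n^2\to\sigma^2$ a.s.*

*Proof.* We first show that every integrable $Y\ge0$ satisfies
$$\limsup_n\mathcal P_n[Y]\le2EY\quad a.s.\tag{18}$$
In the setting of Theorem 3, this follows from the strong law and the events $\Omega_n$.

For nested strata, put $Y^k=YI(Y\le2^k)$. Theorem 1 and Doob's inequality give
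$$\sum_{k\ge2}E\max_{n\in I_k}\big(\mathcal P_n[Y^k]-E\mathcal P_n[Y^k]\big)^2\le C\sum_k2^{-k}E(Y^k)^2<\infty .$$
Also $E\mathcal P_n[Y^k]\le EY$. Almost surely, $\mathcal P_n[Y]=\mathcal P_n[Y^k]$ on $I_k$ for all large $k$. This proves (18).

Both $s_n[Y]$ and $\sigma_n[Y]\triangleq\|Y-f_n[Y](W)\|_2$ are seminorms in $Y$. They satisfy $s_n^2[Y]\le2\mathcal P_n[Y^2]$ and $\sigma_n[Y]\le\|Y\|_2$, and $\sigma_n[X]\to\sigma$. By (18) and truncation, it suffices to prove that $s_n^2-\sigma_n^2\to0$ a.s. when $X$ is bounded.

In that case, (2) gives
$$\sigma_n^2-Es_n^2=\sum_Ap(A)\mathrm{Var}(X|W\in A)P(N_n(A)\le1)\to0 .$$
Deleting an observation from stratum $A$ changes $s_n^2$ by at most $Cp(A)/N_n(A)$. By the inverse binomial moment bound in Lemma 2, this change has $L^4$ norm at most $C/n$. Burkholder's inequality, applied to the increments (11), gives $E(s_n^2-Es_n^2)^4\le C/n^2$. The Borel–Cantelli lemma finishes the proof. □

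Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**THEOREM 5.** *Assume the hypotheses of Theorem 2, or those of Theorem 3 together with $w_k\to0$. Assume also that $\sigma>0$. Let $\mathcal Q_n=\mathcal P_n''$, or let $\mathcal Q_n=\mathcal P_n$ if $E\mathcal P_n-\alpha=o(n^{-1/2})$.*

*(a) Almost surely, $\limsup_n\sqrt{n/(2\log\log n)}\,|\mathcal Q_n-\alpha|=\sigma$.*

*(b) If $T_c$ are random sample sizes and $T_c/c$ converges in probability to a positive constant as $c\to\infty$, then*
$$\sqrt{T_c}\,(\mathcal Q_{T_c}-\alpha)/s_{T_c}\Rightarrow N(0,1).$$

*(c) Let $z>0$ and $T(\varepsilon)=\min\{n:z^2(s_n^2+1/n)\le n\varepsilon^2\}$. Then, as $\varepsilon\to0$,*
$$P(|\mathcal Q_{T(\varepsilon)}-\alpha|\le\varepsilon)\to2\Phi(z)-1.$$

*(d) For $z>0$, as $m\to\infty$,*
$$P\Big(|\mathcal Q_n-\alpha|\le s_n\sqrt{\frac{z^2+\log(n/m)}n}\ \text{ for all }n\ge m\Big)\to2\Phi(z)-1-2z\varphi(z).$$

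*Proof.* By (1) and the assumption on the bias, we may replace $n(\mathcal Q_n-\alpha)$ by $\sum_{j\le n}V_j$ in (a) and (b). These are then the Hartman–Wintner LIL and Anscombe's theorem, combined with Proposition 1.

For (c), note that $T(\varepsilon)\ge z/\varepsilon$. Proposition 1 then gives $\varepsilon^2T(\varepsilon)\to z^2\sigma^2$ a.s., and (b) applies.

For (d), we have
$$\sup_{n\ge m}\frac{\sqrt n\,|\mathcal Q_n-\alpha|}{s_n\sqrt{z^2+\log(n/m)}}\Rightarrow\sup_{t\ge1}\frac{|\mathbb B(t)|}{\sqrt{t(z^2+\log t)}} .$$
Indeed, (1) and Proposition 1 reduce this to the iid sum. Donsker's theorem handles bounded $n/m$, and (15) handles large $n/m$ because $\ell(t)=o(\log t)$.

The limit has no atoms. To see this, condition on $(\mathbb B(t)-\mathbb B(1):t\ge1)$. The supremum is attained, and it is a convex function of $\mathbb B(1)$ that is constant on no interval. Finally, [Robbins and Siegmund(1970)] show that the limit is at least 1 with probability $2(1-\Phi(z)+z\varphi(z))$. □

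**Example 1.** Take a schedule and a function $g$ as in Theorem 4(b), and let $X$ be $g(W)$ plus an independent random sign. Then $\sigma=1$. By (17) and Proposition 1, the usual confidence interval at a fixed sample size is asymptotically valid. However, $w_k\to\infty$ along a subsequence. By (13), the probability in Theorem 5(d), with $m=2^k$, tends to zero along that subsequence for every $z$.

## 6. Application to Debiased MLMC

Let $Y_1,Y_2,\dots$ approximate a quantity $Y$ that cannot be simulated exactly, and put $\Delta_i=Y_i-Y_{i-1}$ with $Y_0=0$. Let $N$ be an independent random level with known probabilities $p_i=P(N=i)$. The debiased estimator of [Rhee and Glynn(2015)] is
$$X=\sum_{i=1}^N\frac{\Delta_i}{P(N\ge i)}.$$
We assume only that $EX=EY$ and $EX^2<\infty$. Stratification on $N$ was proposed by [Vihola(2018)].

For the fixed strata $\{N=i\}$, nesting and (2) are automatic. If $\sigma^2=E\,\mathrm{Var}(X|N)>0$, all of Theorem 5 therefore holds for $\mathcal P_n''$. This includes the CLT that [Zheng and Glynn(2017)] left open.

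If $N$ is geometric, Theorem 5 holds for $\mathcal P_n$ as well, because
$$|E\mathcal P_n-\alpha|^2\le\Big(\sum_iE(X^2;N=i)e^{-np_i}\Big)\Big(\sum_ip_ie^{-np_i}\Big)=o(1)\cdot O(1/n).$$

Theorem 5(b) also covers a computing budget. Suppose the replications have iid costs with mean $\tau\in(0,\infty)$, possibly dependent on their outputs. If $T_c$ replications are completed within budget $c$, then $T_c/c\to1/\tau$ a.s. Hence
$$\sqrt c\,(\mathcal P''_{T_c}-\alpha)\Rightarrow\sigma\sqrt\tau\,N(0,1).$$

Finally, the strata can be refined during the run. Let $U$ be a uniform input that is independent of $N$, such as the quantile of the terminal value of a driving Brownian motion. At time $n$, divide $\{N=i\}$ into $2^d$ equal intervals of $U$, where $2^d$ is the largest power of two not exceeding $\max(1,\sqrt{np_i})$. These strata are nested and satisfy (2). The limiting variance becomes $E\,\mathrm{Var}(X|N,U)\le E\,\mathrm{Var}(X|N)$. Whenever it is positive, every procedure in Theorem 5 remains valid for $\mathcal P_n''$.

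## References

[Boucheron, Lugosi and Massart(2013)] Boucheron, S., Lugosi, G., Massart, P. (2013) *Concentration Inequalities.* Oxford University Press.

[Bourgain(1988)] Bourgain, J. (1988) Almost sure convergence and bounded entropy. *Israel J. Math.* 63:79–97.

[Chatterjee(2005)] Chatterjee, S. (2005) A simple invariance theorem. *arXiv:math/0508213.*

[Chernozhukov, Chetverikov and Kato(2013)] Chernozhukov, V., Chetverikov, D., Kato, K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41:2786–2819.

[Freedman(1975)] Freedman, D.A. (1975) On tail probabilities for martingales. *Ann. Probab.* 3:100–118.

[Glynn and Whitt(1992)] Glynn, P.W., Whitt, W. (1992) The asymptotic validity of sequential stopping rules for stochastic simulations. *Ann. Appl. Probab.* 2:180–198.

[Györfi et al.(2002)] Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002) *A Distribution-Free Theory of Nonparametric Regression.* Springer.

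[Hansmann, Kohler and Walk(2019)] Hansmann, M., Kohler, M., Walk, H. (2019) On the strong universal consistency of local averaging regression estimates. *Ann. Inst. Statist. Math.* 71:1233–1263.

[Ivanisvili, van Handel and Volberg(2020)] Ivanisvili, P., van Handel, R., Volberg, A. (2020) Rademacher type and Enflo type coincide. *Ann. of Math.* 192:665–678.

[Jessen(1934)] Jessen, B. (1934) On the approximation of Lebesgue integrals by Riemann sums. *Ann. of Math.* 35:248–251.

[Klein and Rio(2005)] Klein, T., Rio, E. (2005) Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33:1060–1077.

[Lépingle(1976)] Lépingle, D. (1976) La variation d'ordre p des semi-martingales. *Z. Wahrsch. Verw. Gebiete* 36:295–316.

[Pisier and Xu(1987)] Pisier, G., Xu, Q. (1987) Random series in the real interpolation spaces between the spaces $v_p$. *Lecture Notes in Math.* 1267:185–209.

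[Portier and Segers(2019)] Portier, F., Segers, J. (2019) Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56:1168–1186.

[Rhee and Glynn(2015)] Rhee, C.-H., Glynn, P.W. (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research* 63:1026–1043.

[Robbins and Siegmund(1970)] Robbins, H., Siegmund, D. (1970) Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41:1410–1429.

[Rudin(1964)] Rudin, W. (1964) An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.* 15:321–324.

[Vihola(2018)] Vihola, M. (2018) Unbiased estimators and multilevel Monte Carlo. *Operations Research* 66:448–462.

[Waudby-Smith et al.(2024)] Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E.H., Ramdas, A. (2024) Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52:2613–2640.

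[Zheng and Glynn(2017)] Zheng, Z., Glynn, P.W. (2017) A CLT for infinitely stratified estimators, with applications to debiased MLMC. *ESAIM: Proceedings and Surveys* 59:104–114.
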